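# A short proof of uniform regularity and strong regularity on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Preininger and Roubal proved that (strong) metric regularity at every point of a compact set is uniform on that set. Their theorem concerns mappings $\sigma(p,\cdot)+F$ between Banach spaces with locally closed graphs, where $\sigma(p,\cdot)$ varies continuously with $p$, both pointwise and in a local Lipschitz sense. We prove it from the definitions by one iteration and Lebesgue's number lemma, and obtain the same estimates for parameters near the compact set. This gives a brief proof of their $O(h^2)$ error bound for a path-following scheme, under their smoothness and regularity assumptions. We also show that their seven conditions for regularity of a constrained control system are not all equivalent, and we determine which implications hold.

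## 1. Introduction

We give a simpler proof of the central result of Cibulka, Preininger and Roubal [1], the uniformity theorem [1, Theorem 2.6], on which the applications in that paper rest. Under continuity and closedness assumptions recalled in Theorem 2.4 below, it states that mappings which are [strongly] regular at each point of a compact set are so with a common constant and common radii. An earlier version, for strong regularity along a path in finite dimensions, is in [2]. The method of [1] was later carried over to strong subregularity in [4].

Section 2 contains the proof. The argument in [1] has four stages:

- a set-valued contraction theorem, quoted from [3];
- a perturbation theorem with seven constants, which controls only values near the reference value;
- a case distinction that removes this restriction;
- a covering argument with recentred neighbourhoods.

We replace the first three by one short lemma with two constants. It estimates the distance to the solution set by the *length of the first step* of the iteration. That length is bounded by a multiple of the residual, and it is small near the reference point however large the residual is. We also express strong regularity by two inequalities that pass to subsets. The fourth stage then reduces to Lebesgue's number lemma, for both kinds of regularity at once.

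The ingredients are classical. The iteration goes back to Lyusternik and Graves [5] and, for set-valued mappings, to Nadler [6]. Estimates of the distance to a fixed-point set were linked with regularity by Ioffe [7] and by Dontchev and Frankowska [8]. Our contribution is the arrangement that makes the intermediate stages unnecessary. No fixed-point theorem, variational principle or perturbation theorem is quoted.

In Section 3 we deduce the second-order error bound [1, Theorem 3.2] for differential generalized equations, a model introduced in [9].

In Section 4 we turn to [1, Theorem 4.3], which asserts that seven conditions on a control system are equivalent. That statement is false, so it cannot be proved as it stands. We give counterexamples and prove all the implications that are true.

**Basic notation.** We write $\mathbb B_r(x)$ for a closed ball and $d(x,A)$ for the distance from a point to a set, with $d(x,\emptyset)=\infty$. Products carry the maximum metric, and $\mathbb R^n$ carries the Euclidean norm. The graph of $G:X\rightrightarrows Y$ is $\operatorname{gph}G$, and $G^{-1}(y):=\{v\mid y\in G(v)\}$. A set is *locally closed* at one of its points if its intersection with some closed ball of positive radius about that point is closed. A statement with square brackets is to be read twice, with and without the bracketed text.

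## 2. Uniform regularity

Let $X$ and $Y$ be Banach spaces. For $G:X\rightrightarrows Y$, $W\subset X\times Y$ and $\kappa>0$, consider the inequalities

$$d\big(v,G^{-1}(y)\big)\le\kappa\, d\big(y,G(v)\big)\quad\text{for all }(v,y)\in W,\tag{R$_\kappa$}$$

$$\|v-v'\|\le\kappa\|y-y'\|\quad\text{for all }(v,y),(v',y')\in W\cap\operatorname{gph}G.\tag{I$_\kappa$}$$

Both remain true when $W$ shrinks or $\kappa$ grows.

**Definition 2.1.** Let $0\in G(x)$, and let $U$ and $V$ be neighbourhoods of $x$ and $0$. With the constant $\kappa$ and these neighbourhoods, $G$ is

(i) *regular at $x$ for $0$* if (R$_\kappa$) holds on $U\times V$;

(ii) *strongly regular at $x$ for $0$* if $s(y):=G^{-1}(y)\cap U$ defines a single-valued $\kappa$-Lipschitz function on all of $V$.

When $\kappa$, $U$ and $V$ are not mentioned, some choice of them is meant.

**Remark 2.2.** Strong regularity amounts to the two inequalities together. This is standard [3, Proposition 3G.1], and we include the verification.

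(a) *If $G$ is strongly regular at $x$ for $0$ with constant $\lambda$, then* (R$_\lambda$) *and* (I$_\lambda$) *hold on $\mathbb B_\delta(x)\times\mathbb B_{\delta/\lambda}(0)$ for all small $\delta>0$.* Take $\delta$ with $\mathbb B_\delta(x)\subset U$ and $\mathbb B_{3\delta/\lambda}(0)\subset V$. Then (I$_\lambda$) is immediate. For $(v,y)$ in the product and $y'\in G(v)$, either $y'\in V$ and $v=s(y')$, or $\lambda\|y-y'\|>2\delta\ge\|v-s(y)\|$. In both cases $\|v-s(y)\|\le\lambda\|y-y'\|$, which gives (R$_\lambda$).

(b) *If $0\in G(x)$, both inequalities hold on $\mathbb B_a(x)\times\mathbb B_b(0)$, and $\kappa b<a$, then $G$ is strongly regular with this constant and these neighbourhoods.* Indeed, $d(x,G^{-1}(y))\le\kappa\|y\|<a$ for $y\in\mathbb B_b(0)$. So $s(y)$ is non-empty, and (I$_\kappa$) gives the rest.

We begin with a perturbation estimate.

**Lemma 2.3.** *Let $0\in G(x)$, let $\lambda,\delta>0$, and put $Z:=\mathbb B_\delta(x)\times\mathbb B_{\delta/\lambda}(0)$. Suppose that $Z\cap\operatorname{gph}G$ is closed and that $G$ satisfies* (R$_\lambda$) *[and* (I$_\lambda$)*] on $Z$. If $g:X\to Y$ is $\frac1{2\lambda}$-Lipschitz on $\mathbb B_\delta(x)$, then $g+G$ satisfies* (R$_{2\lambda}$) *[and* (I$_{2\lambda}$)*] on*

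$$W:=\{(v,y)\mid \|v-x\|+\lambda\|y-g(x)\|<\delta/4\}.$$

**Proof.** Fix $(v,y)\in W$ and put

$$\psi(u):=y-g(u),\qquad \varphi(u):=d\big(u,G^{-1}(\psi(u))\big).$$

For $u\in\mathbb B_\delta(x)$ we have

$$\lambda\|\psi(u)\|\le\lambda\|\psi(x)\|+\tfrac12\|u-x\|<\delta.\tag{1}$$

Thus (R$_\lambda$) applies at $(u,\psi(u))$ and at $(x,\psi(v))$, and gives

$$\varphi(u)\le\lambda\,d\big(\psi(u),G(u)\big)\quad\text{for }u\in\mathbb B_\delta(x),\qquad\quad \varphi(v)\le\|v-x\|+\lambda\|\psi(v)\|.\tag{2}$$

By (1) and (2), $\|v-x\|+2\varphi(v)\le4\|v-x\|+2\lambda\|\psi(x)\|<\delta$. Take any $\varepsilon>\varphi(v)$ with $\|v-x\|+2\varepsilon<\delta$.

Start from $u_0:=v$. Once $\varphi(u_k)<2^{-k}\varepsilon$, choose $u_{k+1}$ with

$$\psi(u_k)\in G(u_{k+1}),\qquad\|u_{k+1}-u_k\|<2^{-k}\varepsilon.$$

Summing the steps gives $\|u_{k+1}-v\|<2\varepsilon$, so $u_{k+1}\in\mathbb B_\delta(x)$. By (2),

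$$\varphi(u_{k+1})\le\lambda\|\psi(u_{k+1})-\psi(u_k)\|<2^{-k-1}\varepsilon,$$

and the construction continues. The sequence converges to some $u\in\mathbb B_{2\varepsilon}(v)$. The pairs $(u_{k+1},\psi(u_k))$ lie in the closed set $Z\cap\operatorname{gph}G$. Hence $\psi(u)\in G(u)$, that is, $y\in(g+G)(u)$. Letting $\varepsilon\downarrow\varphi(v)$ and using (2), we get

$$d\big(v,(g+G)^{-1}(y)\big)\le2\varphi(v)\le2\lambda\,d\big(y,(g+G)(v)\big).$$

[If $(v,y),(v',y')\in W\cap\operatorname{gph}(g+G)$, then $(v,y-g(v))$ and $(v',y'-g(v'))$ lie in $Z\cap\operatorname{gph}G$ by (1). So $\|v-v'\|\le\lambda\|y-y'\|+\frac12\|v-v'\|$, which is (I$_{2\lambda}$).] ∎

The main theorem follows. Its hypotheses and its last assertion are those of [1, Theorem 2.6].

**Theorem 2.4.** *Let $(P,\varrho)$ be a metric space, $X$ and $Y$ Banach spaces, and $\Omega\subset P\times X$ a compact set. Given $F:X\rightrightarrows Y$ and $\sigma:P\times X\to Y$, write $\mathcal G_p:=\sigma(p,\cdot)+F$. Assume that:*

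(i) *whenever $(p,x)\in\Omega$, the mapping $\mathcal G_p$ is [strongly] regular at $x$ for $0$ and its graph is locally closed at $(x,0)$;*

(ii) *whenever $(p,x)\in\Omega$ and $\mu>0$, there is $\delta>0$ such that $\sigma(q,\cdot)-\sigma(p,\cdot)$ is $\mu$-Lipschitz on $\mathbb B_\delta(x)$ for all $q\in\mathbb B_\delta(p)$;*

(iii) *$\sigma(\cdot,x)$ is continuous for every $x\in X$.*

*Then there are $a,\kappa>0$ such that*

$$\mathcal G_q\text{ satisfies }(\mathrm R_\kappa)\ [\text{and }(\mathrm I_\kappa)]\text{ on }\mathbb B_a(x)\times\mathbb B_a(0)\quad\text{for all }(p,x)\in\Omega,\ q\in\mathbb B_a(p).\tag{3}$$

*In particular, with $b:=\min\{a,a/(2\kappa)\}$, for every $(p,x)\in\Omega$ the mapping $\mathcal G_p$ is [strongly] regular at $x$ for $0$ with the constant $\kappa$ and the neighbourhoods $\mathbb B_a(x)$ and $\mathbb B_b(0)$.*

**Proof.** Fix $(p,x)\in\Omega$ and write $g_q:=\sigma(q,\cdot)-\sigma(p,\cdot)$, so that $\mathcal G_q=g_q+\mathcal G_p$. By (i), (ii) [and Remark 2.2(a)], there are $\lambda,\delta>0$ such that Lemma 2.3 applies to $\mathcal G_p$ and $g_q$ for every $q\in\mathbb B_\delta(p)$. The set

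$$\mathcal O:=\{(q,v,y)\mid\varrho(q,p)<\delta,\ \ \|v-x\|+\lambda\|y-g_q(x)\|<\delta/4\}$$

contains $(p,x,0)$ and is open by (iii). By the lemma, each $\mathcal G_q$ satisfies (R$_{2\lambda}$) [and (I$_{2\lambda}$)] on the slice $\{(v,y)\mid(q,v,y)\in\mathcal O\}$.

Finitely many of these sets cover the compact set $\Omega\times\{0\}$. Let $\kappa$ be the largest of their constants $2\lambda$. By Lebesgue's number lemma, there is $a>0$ such that every closed ball of radius $a$ in $P\times X\times Y$ centred in $\Omega\times\{0\}$ lies in one of them. This is (3). For the last assertion take $q=p$ [and use Remark 2.2(b)]. ∎

**Remark 2.5.** The proof uses completeness once, and this use cannot be avoided. Let $X=Y$ be the space of finitely supported sequences with the $\ell^2$ norm, and let $S$ be the right shift. Put $P:=\{0,1,\frac12,\frac13,\dots\}$, $\Omega:=P\times\{0\}$, $F\equiv\{0\}$ and

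$$\sigma(p,v):=v-p\max\{\|v\|-p,0\}\,Sv.$$

Each $\sigma(p,\cdot)$ is continuous and equals the identity near $0$, and (i)–(iii) hold. For $t>p>0$, however, the equation $\sigma(p,v)=(t,0,0,\dots)$ has no solution. A solution would have $\|v\|>p$, hence $v=(t,tc,tc^2,\dots)$ with $c>0$. So no common radius $b$ exists.

## 3. Path-following for differential generalized equations

Given $T>0$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ and $F:\mathbb R^m\rightrightarrows\mathbb R^d$, consider

$$\dot x(t)=g(x(t),u(t)),\qquad0\in f(x(t),u(t))+F(u(t)),\qquad t\in[0,T].$$

**Standing assumptions (SA).** The functions $f$ and $g$ have locally Lipschitz derivatives, $\operatorname{gph}F$ is closed, and $\bar p=(\bar x,\bar u)$ is a solution whose derivative is Lipschitz on $[0,T]$.

For $p=(x,u)$, put $\sigma(p,v):=f(p)+\nabla_uf(p)(v-u)$ and $\mathcal G_p:=\sigma(p,\cdot)+F$. With $h:=T/N$ and $t_i:=ih$, the scheme of [1] reads

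$$\tilde x_{i+1}=x_i+hg(x_i,u_i),\qquad e_i\in\mathcal G_{(\tilde x_{i+1},u_i)}(u_{i+1}),\qquad x_{i+1}=x_i+\tfrac h2\big(g(x_i,u_i)+g(\tilde x_{i+1},u_{i+1})\big).\tag{4}$$

Since (3) covers parameters off the trajectory, no further perturbation argument is needed to recover [1, Theorem 3.2].

**Theorem 3.1.** *Assume* (SA)*, and let $\mathcal G_{\bar p(t)}$ be [strongly] regular at $\bar u(t)$ for $0$ for every $t\in[0,T]$. For every $\Delta>0$ there are $N_0,\alpha,\bar d>0$ with the following property. If $N>N_0$, $\|(x_0,u_0)-\bar p(0)\|\le\Delta h^2$ and $\|e_i\|\le\Delta h^2$ for all $i<N$, then* (4) *has a [unique] solution with $(x_i,u_i)\in\mathbb B_\alpha(\bar p(t_i))$ for all $i\le N$ such that*

$$\max_{0\le i\le N}\|(x_i,u_i)-\bar p(t_i)\|\le\bar dh^2.$$

*[Uniqueness holds among all solutions in these balls.]*

**Proof.** Apply Theorem 2.4 to $\Omega:=\{(\bar p(t),\bar u(t))\mid t\in[0,T]\}$, and put $\alpha:=a$. Assumption (ii) holds because $\nabla_uf$ is continuous. Below, the constants in $O(\cdot)$ depend only on the data, $\alpha$, $\kappa$ and $\Delta$.

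Let $p=(x,u)\in\mathbb B_\alpha(\bar p(t))$ and $\|e\|\le\alpha$. The set $\mathcal G_p(\bar u(t))$ contains $\sigma(p,\bar u(t))-f(\bar p(t))$, whose norm is $O(\|x-\bar x(t)\|+\|u-\bar u(t)\|^2)$. By (3), the closed set $\mathcal G_p^{-1}(e)$ contains a point $w$ with

$$\|w-\bar u(t)\|=O\big(\|e\|+\|x-\bar x(t)\|+\|u-\bar u(t)\|^2\big).\tag{5}$$

[By (I$_\kappa$), this set has at most one point in $\mathbb B_\alpha(\bar u(t))$. This will give uniqueness at each step.]

Write $\xi_i:=\|x_i-\bar x(t_i)\|$ and $\eta_i:=\|u_i-\bar u(t_i)\|$. Suppose that $\xi_i,\eta_i\le h\le\min\{1,\alpha\}$. Then

$$\|\tilde x_{i+1}-\bar x(t_{i+1})\|\le\xi_i+O(h^2),\qquad\|u_i-\bar u(t_{i+1})\|=O(h).$$

For large $N$, (5) therefore provides $u_{i+1}\in\mathbb B_\alpha(\bar u(t_{i+1}))$ with $\eta_{i+1}=O(\xi_i+h^2)$.

The function $\gamma:=g\circ\bar p=\dot{\bar x}$ has a Lipschitz derivative. With $\tau$ the midpoint of $[t_i,t_{i+1}]$, integration by parts gives

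$$\tfrac h2\big(\gamma(t_i)+\gamma(t_{i+1})\big)-\big(\bar x(t_{i+1})-\bar x(t_i)\big)=\int_{t_i}^{t_{i+1}}(t-\tau)\big(\dot\gamma(t)-\dot\gamma(\tau)\big)\,dt=O(h^3).$$

Comparing this with the last equation in (4), we find $c\ge1$, independent of $i$ and $N$, such that

$$\eta_{i+1}\le c(\xi_i+h^2),\qquad\xi_{i+1}\le\xi_i+ch(\xi_i+\eta_i+h^2).$$

Thus $E_i:=\xi_i+ch\eta_i+h^2$ satisfies $E_{i+1}\le(1+(c+c^2)h)E_i$, while $E_0\le(1+\Delta+c\Delta)h^2$. As long as the supposition holds, it follows that

$$\xi_{i+1},\eta_{i+1}\le\bar dh^2,\qquad\text{where }\bar d:=c(1+\Delta+c\Delta)\exp\big((c+c^2)T\big).$$

Enlarge $N_0$ so that $\bar dh\le1$. The supposition then holds for $i=0$ and passes from $i$ to $i+1$. ∎

## 4. Uniform regularity and regularity in function spaces

**Notation (N).** Let $f$ and $g$ act between the same spaces as above and be continuously differentiable. (In [1] they are twice differentiable.) Let $U_{ad}\subset\mathbb R^d$ be closed and convex. Controls lie in $\mathcal U:=L^\infty([0,T],\mathbb R^m)$. States lie in the space $\mathcal X$ of Lipschitz functions $[0,T]\to\mathbb R^n$ vanishing at $0$, normed by $\|x\|_\infty+\|\dot x\|_\infty$. Fix $(\bar x,\bar u)\in\mathcal X\times\mathcal U$ with

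$$\dot{\bar x}=g(\bar x,\bar u),\qquad\bar f:=f(\bar x,\bar u)\in U_{ad}\quad\text{a.e.}$$

Let $A,B,C,D$ denote $\nabla_xg,\nabla_ug,\nabla_xf,\nabla_uf$ along this pair. Let $\mathcal Q:L^\infty\to\mathcal X$ be the bounded linear operator taking $\rho$ to the solution of $\dot z=Az+\rho$, $z(0)=0$. Let $\mathcal U_{ad}$ consist of the $L^\infty$ functions with values in $U_{ad}$ a.e. Define mappings with values in $L^\infty$ spaces by

$$\begin{aligned}H(x,u)&:=\big(\dot x-g(x,u),\ f(x,u)-\mathcal U_{ad}\big),\\ \mathcal H(z,v)&:=\big(\dot z-Az-Bv,\ \bar f+Cz+Dv-\mathcal U_{ad}\big),\\ \mathcal K(v)&:=\bar f+C\mathcal Q(Bv)+Dv-\mathcal U_{ad}.\end{aligned}$$

For $v\in\mathbb R^m$, put

$$G_t(v):=f(\bar x(t),v)-U_{ad},\qquad\mathcal G_t(v):=\bar f(t)+D(t)(v-\bar u(t))-U_{ad}.$$

The first seven conditions below are those of [1, Theorem 4.3].

(i) $H$ is regular at $(\bar x,\bar u)$ for $0$.

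(ii) $\mathcal H$ is regular at $(0,0)$ for $0$.

(iii) $\mathcal K$ is regular at $0$ for $0$.

(iv) For a.e. $t$, $G_t$ is regular at $\bar u(t)$ for $0$, with constant and radii independent of $t$.

(v) The same holds for $\mathcal G_t$.

(vi) For some $\delta>0$ and every $w$ with $\|w\|_\infty<\delta$, there is $v\in\mathcal U$ with $\|v\|_\infty\le1$ and $\bar f+C\mathcal Q(Bv)+Dv+w\in\mathcal U_{ad}$.

(vii) For some $\delta,r>0$ and every $w$ with $\|w\|_\infty<\delta$, there is $(z,v)\in\mathcal X\times\mathcal U$ of norm at most $r$ with $\bar f+Cz+Dv+w\in\mathcal U_{ad}$.

(viii) Condition (vii) holds with $z=0$.

**Example 4.1.** Let $n=m=d=1$, $f(x,u):=x$ and $U_{ad}:=(-\infty,1]$, so that $C=1$ and $D=0$.

(a) *Condition* (vi) *does not imply* (v). Take $T=2$, $g(x,u):=u$, $\bar x(t):=\min\{t,1\}$ and $\bar u:=\dot{\bar x}$. The control $v:=-\bar u$ gives $\bar f+C\mathcal Q(Bv)=0$, so (vi) holds with $\delta=1$. For $t\in[1,2]$ we have $\mathcal G_t\equiv[0,\infty)$. Then $\mathcal G_t^{-1}(y)=\emptyset$ for all $y<0$, and $\mathcal G_t$ is not regular.

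(b) *Condition* (vii) *does not imply* (vi). Take $T=1$, $g\equiv1$, $\bar x(t):=t$ and $\bar u:=0$. The pair $z(t):=-t$, $v:=0$ gives (vii) with $\delta=1$ and $r=2$. Since $B=0$, (vi) requires $t+w(t)\le1$ a.e., which fails for every positive constant $w$.

The faulty step in [1] is in the proof of (vii) ⇒ (v), where regularity in the pair $(z,v)$ is taken to imply regularity in $v$ alone.

To prove what remains true, we use a convexity argument due to Robinson [10].

**Lemma 4.2.** *Let $G:X\rightrightarrows Y$ have a convex graph, and let $0\in G(x)$.*

(a) *If $\mathbb B_\beta(0)\subset G(\mathbb B_r(x))$ with $\beta,r>0$, then* (R$_{4r/\beta}$) *holds on $\mathbb B_r(x)\times\mathbb B_{\beta/2}(0)$.*

(b) *If* (R$_\kappa$) *holds on $\{x\}\times\mathbb B_b(0)$, then $\mathbb B_\beta(0)\subset G(\mathbb B_1(x))$ for $\beta:=\min\{b,1/(2\kappa)\}$.*

**Proof.** (a) Let $(v,y)$ lie in the product, and let $y'\in G(v)$ with $\tau:=\|y-y'\|>0$. Choose $u\in\mathbb B_r(x)$ with $y+\frac\beta{2\tau}(y-y')\in G(u)$. For $\theta:=\tau/(\tau+\beta/2)$, convexity gives $y\in G(v+\theta(u-v))$, and $\theta\|u-v\|\le4r\tau/\beta$.

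(b) For $\|y\|\le\beta$ we have $d(x,G^{-1}(y))\le\kappa\beta<1$. ∎

We also need Filippov's lemma [11, Theorem 14.16]. It says that if $\chi(t,v)$ is measurable in $t$ and continuous in $v$, and $\chi(t,\cdot)$ has a zero in a fixed compact subset of $\mathbb R^m$ for a.e. $t$, then such a zero can be chosen measurably in $t$.

**Theorem 4.3.** *Under* (N),

$$\big[(\mathrm{iv})\Leftrightarrow(\mathrm v)\Leftrightarrow(\mathrm{viii})\big]\ \Longrightarrow\ \big[(\mathrm i)\Leftrightarrow(\mathrm{ii})\Leftrightarrow(\mathrm{iii})\Leftrightarrow(\mathrm{vi})\big]\ \Longrightarrow\ (\mathrm{vii}).$$

*Neither of the two long arrows can be reversed in general. If $C=DM$ for an essentially bounded measurable matrix function $M$, in particular if $f$ does not depend on $x$, then all eight conditions are equivalent.*

**Proof.** *(i) ⇔ (ii) and (iv) ⇔ (v).* The mappings $H(\bar x+\cdot,\bar u+\cdot)$ and $\mathcal H$ have closed graphs and differ by a Taylor remainder that vanishes at $0$. The derivatives of $f$ and $g$ are uniformly continuous on bounded sets, so the Lipschitz constant of this remainder on $\mathbb B_\delta(0)$ tends to $0$ with $\delta$. Lemma 2.3 therefore applies in both directions.

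The same holds for $G_t$ and $\mathcal G_t$ near $\bar u(t)$, uniformly over all $t$ with $\|\bar u(t)\|\le\|\bar u\|_\infty$. The constant and radii supplied by Lemma 2.3 depend only on $\lambda$ and $\delta$, so they are uniform in $t$.

*(ii) ⇔ (iii) ⇔ (vi) ⇒ (vii).* Condition (vi) says that $\mathcal K(\mathbb B_1(0))$ is a neighbourhood of $0$. By Lemma 4.2 it is equivalent to (iii). Moreover,

$$(\rho,y)\in\mathcal H(z,v)\iff z=\mathcal Q(Bv+\rho)\ \text{ and }\ y-C\mathcal Q\rho\in\mathcal K(v).$$

Under (vi), $\mathcal H$ thus maps some ball onto a neighbourhood of $0$, and Lemma 4.2(a) gives (ii). Conversely, (ii) and Lemma 4.2(b), used with $\rho=0$, give (vi). Taking $z:=\mathcal Q(Bv)$ in (vi) gives (vii).

*(viii) ⇒ (v).* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Apply (viii) to the $2d$ constant functions $\pm\frac\delta2e_j$. For a.e. $t$, the convex set $\mathcal G_t(\mathbb B_r(\bar u(t)))$ contains all these vectors. It therefore contains $\mathbb B_{\delta/(2\sqrt d)}(0)$, and Lemma 4.2(a) gives (v).

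*(v) ⇒ (viii) and (vi).* By Lemma 4.2(b) and Filippov's lemma, there are $\beta>0$ and measurable functions $v_j^\pm$ with

$$\|v_j^\pm(t)\|\le1,\qquad d\big(\bar f(t)+D(t)v_j^\pm(t)\mp\beta e_j,\ U_{ad}\big)=0\quad\text{a.e.}$$

For $y\in\mathbb R^d$, put

$$s(t,y):=\frac1\beta\sum_{j=1}^d\Big(\max\{y_j,0\}\,v_j^+(t)+\max\{-y_j,0\}\,v_j^-(t)\Big).$$

This function is measurable in $t$, is $(\sqrt d/\beta)$-Lipschitz in $y$, and vanishes at $y=0$. Since $U_{ad}$ is convex and contains $\bar f(t)$, for a.e. $t$ we have

$$\|s(t,y)\|\le1\quad\text{and}\quad\bar f(t)+D(t)s(t,y)-y\in U_{ad}\qquad\text{whenever }\textstyle\sum_j|y_j|\le\beta.\tag{6}$$

Taking $v(t):=s(t,-w(t))$ proves (viii). For (vi), consider

$$\dot z=Az+B\,s(t,-w-Cz),\qquad z(0)=0.$$

The right-hand side is measurable in $t$ and globally Lipschitz in $z$, and its value at $z=0$ is $O(\|w\|_\infty)$. So a solution exists on $[0,T]$, and Grönwall's inequality gives $\|z\|_\infty\le c\|w\|_\infty$ with $c$ independent of $w$. For small $\|w\|_\infty$, (6) thus applies to $y(t):=-w(t)-C(t)z(t)$. The control $v(t):=s(t,y(t))$ satisfies $z=\mathcal Q(Bv)$, and (6) becomes (vi).

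Example 4.1 shows that the long arrows cannot be reversed. Finally, if $C=DM$, then replacing $(z,v)$ by $(0,Mz+v)$ and enlarging $r$ turns (vii) into (viii). ∎
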